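# Douglas–Rachford with occasional long steps solves real phase retrieval from every starting point

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relaxed-Reflect-Reflect (RRR), the relaxed form of Douglas–Rachford, is observed to solve phase retrieval problems on every run. We study when this can be guaranteed for real measurements, where RRR is gradient descent on a piecewise quadratic function. It cannot be guaranteed with classical step sizes. Douglas–Rachford converges to two-cycles from an open set whenever all leverage scores are below $1/3$. With $n+1$ Gaussian measurements and a random start, with high probability no sequence of steps in $[0,2]$ finds the signal. Our main result is that rare longer steps remove all such failures. If the steps are random, obey the classical bound in mean square, and occasionally reach an explicit larger value, then RRR converges almost surely from every starting point, and its running time has an exponential tail. This holds for every nondegenerate instance, including Gaussian measurements down to the information-theoretic limit and real Fourier problems of prime length.**

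***Index Terms*—phase retrieval, Douglas–Rachford, random step sizes, global convergence**

## I. Introduction

In phase retrieval, a signal must be reconstructed from the magnitudes of linear measurements. When the measurements are real, as is the Fourier transform of a centrosymmetric object, the missing information is a vector of signs. Hard instances are usually attacked with variants of Douglas–Rachford such as RRR [6]. Elser, Lan and Bendory [7] report that all their runs of RRR succeeded, and describe it as an ergodic search for which the starting point is unimportant.

Levin and Bendory [11] showed that real RRR is gradient descent on an explicit function, with the relaxation parameter as step size. They proved local convergence and examined the effect of large steps on this function. They left open whether Douglas–Rachford reaches a solution, even when one constraint is a linear subspace.

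We show that the answer depends on the step sizes.

- With constant steps it is negative for every sufficiently oversampled instance (Theorem 2).
- With $n+1$ Gaussian measurements it is negative, with high probability, for all step sequences in $[0,2]$, including those chosen with knowledge of the signal (Theorem 3).
- With random steps that are occasionally longer it is positive, for every nondegenerate instance and every starting point (Theorem 1). For $n+1$ Gaussian measurements, steps up to $3+o(1)$ suffice.

In Theorem 1 the only random quantity is one bounded scalar per iteration. There are no restarts and no added noise, and an arbitrarily large fraction of the iterations may be plain Douglas–Rachford steps.

The theorem has two limitations. It concerns real measurements only. Also, we do not bound its constants in terms of the dimension, and since it covers NP-hard problems, no general polynomial bound should be expected.

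## II. Problem Statement and Previous Results

Let $A\in\mathbb R^{m\times n}$ have rank $n$, where $m>n\ge2$, and let $b=|Ax^*|$ have positive entries. Put
$$L=\operatorname{col}(A),\qquad P=AA^\dagger,\qquad Q=I-P,\qquad \mathcal M=\{p\in\mathbb R^m:|p|=b\}.$$
We call the elements of $\mathcal M$ *patterns*, and those of $\mathcal M\cap L$ *solutions*. The pattern of a point $z$ is $P_{\mathcal M}(z)=b\odot\operatorname{sign}(z)$, with $\operatorname{sign}(0)=1$. A vector is *zero-free* if none of its entries vanishes.

For a pattern $p$, let
$$T_{p,\beta}z=z+\beta(2Pp-Pz-p)=z+\beta(Pp-Pz-Qp).$$
RRR with steps $\beta_t$ is the iteration
$$z^{t+1}=T_{p^t,\beta_t}z^t,\qquad p^t=P_{\mathcal M}(z^t), \tag{1}$$
and $\beta_t\equiv1$ is Douglas–Rachford. In terms of $u^t=Pz^t$ and $v^t=Qz^t$,
$$u^{t+1}=Pp^t+(1-\beta_t)(u^t-Pp^t),\qquad v^{t+1}=v^t-\beta_tQp^t. \tag{2}$$
The fixed points are the points with $Pz=P_{\mathcal M}(z)$. By [11], at zero-free points (1) is gradient descent on
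$$f(z)=\|z-PP_{\mathcal M}(z)\|^2-\tfrac12\left(\|z-Pz\|^2+\|z-P_{\mathcal M}(z)\|^2\right).$$
The Hessian of $f$ equals $P$ in every open orthant. Hence $2$ is the usual stability limit for the step, and a longer step expands $L$ by the same factor everywhere. This expansion drives our proof.

Local convergence for phase retrieval is proved in [4], [11], and [10] analyzes the small-step limit of RRR under local assumptions. Global convergence of nonconvex Douglas–Rachford is known in special geometries, such as a sphere and a line [3] or a finite set and a half-space [1]. Particular examples of cycling appear in [1], [2], [8], and an example of nonconvergence for phase retrieval appears in [13].

Random relaxation has also been considered. Köhl, Minkevich and Baumbach [9] found experimentally that randomly relaxing the magnitude projection improves the success rate of the hybrid input-output algorithm. Combettes and Madariaga [5] allow random relaxations above $2$ under a sign condition on $\mathbb E[\beta(2-\beta)]$, and we use the same kind of condition. Their analysis rests on Fejér monotonicity, which (1) does not have globally.

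## III. Global Analysis

All proofs are collected in Section IV. We begin with our assumption on the instance.

**Definition 1.** The instance $(A,b)$ is *nondegenerate* if, for every pattern $p$ that is not a solution, the $m$ numbers $|(Qp)_i|/b_i$ are distinct and none of them equals $0$ or $1$.

Let $A_S$ consist of the rows indexed by $S$. With $\mathrm e$ denoting Euler's number, set
$$\kappa=\max_{S\ne\emptyset}\frac{|S|}{\operatorname{rank}A_S},\qquad \gamma=\min\{2^\kappa,\ \mathrm e\kappa\}.$$
We have $\kappa\ge m/n$, so $\gamma>2$. Equality $\kappa=m/n$ holds if any $n$ rows are independent. It also holds if all $P_{ii}$ are equal, because $\operatorname{rank}A_S\ge\sum_{i\in S}P_{ii}$. Throughout, we fix a number
$$B>1+\gamma,$$
so that $B>3$.

**Theorem 1.** *Let $(A,b)$ be nondegenerate. Let the steps $\beta_t\ge0$ be i.i.d. and bounded, with $\mathbb E(1-\beta_t)^2<1$, and suppose that the support of their law contains $[0,B]$. Then the following hold for every $z^0\in\mathbb R^m$.*

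1. *Almost surely, $p^t$ equals a fixed solution for all large $t$, and $z^t$ converges linearly to a fixed point.*
2. *The first time $\tau$ at which $p^t$ is a solution satisfies $\mathbb P(\tau>t)\le C(z^0)\,\mathrm e^{-ct}$, where $c>0$ does not depend on $z^0$.*

*Proof.* Combine Lemmas 2 and 4 below. □

For example, take any $0<\varepsilon<B^{-2}$. One may use the Douglas–Rachford step $\beta_t=1$ with probability $1-\varepsilon$, and a uniform step in $[0,B]$ otherwise.

We next show that nondegeneracy is typical. Call $A$ *irreducible* if its rows cannot be divided into two nonempty groups whose spans meet only at $0$.

**Lemma 1.**

1. *Suppose that $A$ is irreducible and no two of its rows are parallel. For every $x^*$ with $b>0$, the instance $(DA,Db)$ is nondegenerate for almost every positive diagonal matrix $D$.*
2. *If $A$ has i.i.d. standard Gaussian entries, $m\ge n+1$, and $x^*\ne0$ is fixed, then $(A,b)$ is almost surely nondegenerate.*
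3. *If $A$ samples real trigonometric polynomials of degree at most $h\ge1$ at $m$ equispaced points, and $m>n=2h+1$ is prime, then $(A,b)$ is nondegenerate for almost every $x^*$.*

*Proof.* See Section IV-B. □

The weights in part 1 may be arbitrarily close to one, and they change neither $\kappa$ nor the set of signals that fit the data. Part 1 thus reaches every real instance with positive magnitudes: keep one row from each parallel class, and treat the irreducible blocks separately. Blocks with one row are trivial. This includes real Fourier problems in any dimension. It also includes every feasible system $Gs=g$ with $s_i=\pm1$, by taking $L=\{(s,s_0):Gs=s_0g\}$ and $b=\mathbf 1$.

Some nondegeneracy is necessary. If a pattern $p$ satisfies $Pp=0$, then RRR maps nonzero points of the line $\mathbb Rp$ into that line, whatever the step. In the setting of part 3 with $m\ge2n$ even, $p_k=(-1)^k(Ax^*)_k$ is such a pattern.

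The next two results show that neither the variation of the steps nor the long steps can be dropped.

**Theorem 2.** *Let $0<\beta<2$, and suppose that $P_{ii}<(2-\beta)/(4-\beta)$ for all $i$. There is a nonempty open set of starting points from which RRR with constant step $\beta$ converges to a two-cycle and no $p^t$ is a solution.*

*Proof.* See Section IV-F. □

For Douglas–Rachford the condition is $P_{ii}<1/3$. For equispaced Fourier measurements, where $P_{ii}=n/m$, it holds whenever $m>3n$.

**Theorem 3.** *Let $A\in\mathbb R^{(n+1)\times n}$ have i.i.d. standard Gaussian entries, let $x^*\ne0$ be fixed, and let $z^0$ be a uniformly random pattern. Fix $0<\Lambda\le1/2000$. With probability tending to one as $n\to\infty$, the following holds for all step sequences in $[0,2]$ simultaneously: at most $\Lambda m$ coordinates of $p^t$ ever change, and no $p^t$ is a solution.*

*Proof.* See Section IV-G. □

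On these same instances, Theorem 1 applies with any $B>1+2^{1+1/n}$. The step length needed for global convergence therefore lies between $2$ and $3+o(1)$. We do not know its exact value.

To prove Theorem 1, we treat the step size as a control and show that no closed set can confine the iterates.

**Definition 2.** A pattern $p$ is *compatible* with $z$ if $p_iz_i\ge0$ for all $i$. A nonempty closed set $\Omega\subset\mathbb R^m$ is a *trap* if every $z\in\Omega$ has a compatible pattern $p$ such that $T_{p,1}z\ne z$ and $T_{p,\beta}z\in\Omega$ for all $\beta\in[0,B]$. We call such a pattern *admissible* at $z$.

At a zero-free point of a trap, the admissible pattern is necessarily $P_{\mathcal M}(z)$.

**Lemma 2.** *If the steps are as in Theorem 1 and there is no trap, then both conclusions of Theorem 1 hold.*

*Proof.* See Section IV-C. □

The proof follows the standard route from controllability and a drift condition to recurrence [12], with extra care at the discontinuities of (1).

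**Definition 3.** An *escape pair* of a trap $\Omega$ is a pair $(v,d)\in L^\perp\times L$, with $d$ zero-free, for which there are $z^{(k)}\in\Omega$ and $R_k\to+\infty$ such that $Qz^{(k)}\to v$ and $Pz^{(k)}/R_k\to d$.

**Lemma 3.** *For a nondegenerate instance, every trap has an escape pair $(v,d)$ such that $P_{\mathcal M}(d)$ is not a solution. Moreover, $d$ can be chosen outside any given finite union of hyperplanes of $L$.*

*Proof.* See Section IV-D. □

The main step is a counting argument in the spirit of the data-rate bounds of control theory [14]. The signs carry too little information to offset the expansion caused by steps of size $B$. Far from the origin we can then steer the iterates freely, which gives our last lemma.

**Lemma 4.** *A nondegenerate instance has no trap.*

*Proof.* See Section IV-E. □

## IV. Proofs

### A. Two elementary facts

**(F1)** *If $y$ is a solution and $v\in L^\perp$, no solution $y'\ne y$ is compatible with a point near $y+v$.*

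Indeed, the patterns compatible with $z$ maximize $\langle z,\cdot\rangle$ on $\mathcal M$, whereas $\langle y+v,y'\rangle<\|y\|^2=\langle y+v,y\rangle$.

**(F2)** *For a nondegenerate instance, changing one sign of a solution gives a non-solution, all entries of $P$ are nonzero, and no two rows of $A$ are parallel.*

Since $\mathcal M$ spans $\mathbb R^m$, some pattern $p$ is not a solution. Then $Qp$ is zero-free, so $Qe_k\ne0$ for every $k$. If $y$ is a solution, then $Q(y-2y_ke_k)=-2y_kQe_k\ne0$. Definition 1, applied to $y-2y_ke_k$, shows that the numbers $|P_{ik}|/b_i$, $i\ne k$, are nonzero and distinct. Also $P_{kk}=\|Pe_k\|^2>0$. If rows $i$ and $j$ were parallel, we would have $|w_i|/b_i=|w_j|/b_j$ for all $w\in L$. This fails for $w=Pe_k$ with $k\ne i,j$.

### B. Proof of Lemma 1

*Part 1.* Fix a pattern $p\notin L$. Write $a_k^\top$ for the rows of $A$, and put $\omega_k=D_{kk}^2$. Let
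$$\hat x=(A^\top D^2A)^{-1}A^\top D^2p,\qquad r=p-A\hat x.$$
These are rational functions of $\omega$. For the pattern $Dp$ of the weighted instance, the numbers in Definition 1 are $|r_i|/b_i$. Differentiation gives
$$\partial\hat x/\partial\omega_k=r_k\,(A^\top D^2A)^{-1}a_k.$$

Let $J=\{k:r_k\not\equiv0\}$, which is nonempty, and choose $\omega$ with $r_k\ne0$ for all $k\in J$. For $i\notin J$ and $k\in J$, the identity $\partial r_i/\partial\omega_k=0$ gives $a_i^\top(A^\top D^2A)^{-1}a_k=0$. By irreducibility, $J$ contains every index. Thus $\hat x$ is a submersion at $\omega$, and its range has nonempty interior.

The rows are nonzero and pairwise nonparallel. Hence each forbidden equality
$$r_i=0,\qquad r_i=\pm b_i,\qquad r_i/b_i=\pm r_j/b_j$$
confines $\hat x$ to an affine hyperplane. Each is therefore a nontrivial rational equation in $\omega$, and holds only on a null set. There are finitely many patterns, so part 1 follows.

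*Part 2.* Almost surely $b>0$ and any $n$ rows are independent. Since $m>n\ge2$, the hypotheses of part 1 hold. Conditionally on the directions of the rows, their lengths have a joint density, so part 1 applies.

*Part 3.* Index the coordinates by $\mathbb Z_m$, and let $\zeta=\exp(2\pi\sqrt{-1}/m)$. Since $m$ is prime, every rational relation among $1,\zeta,\dots,\zeta^{m-1}$ has equal coefficients. In particular, $P_{jk}=\frac1m\sum_{|l|\le h}\zeta^{l(j-k)}\ne0$.

Fix a nonconstant sign vector $s$. For $y\in L$ and $p=s\odot y$, the numbers in Definition 1 are $|1-\rho_i(y)|$, where
$$\rho_i(y)=\frac{(P(s\odot y))_i}{s_iy_i}.$$
It suffices to exclude the identities $\rho_i\equiv0,1,2$, $\ \rho_i\equiv\rho_j$ and $\rho_i+\rho_j\equiv2$, for $i\ne j$. The linear forms $y_i$ and $y_j$ are not proportional on $L$, so in each such identity the functions involved must be constant.

If $\rho_i$ is constant, then $P(s\odot Pe_i)=s_i\rho_iPe_i$. Taking the inner product with $e_i$ gives $\sum_ks_kP_{ik}^2=s_i\rho_i\sum_kP_{ik}^2$, so $|\rho_i|<1$. This leaves only $\rho_i\equiv0$ and $\rho_i\equiv\rho_j$.

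Translate so that $i=0$, and put $\hat s(a)=\sum_ks_k\zeta^{-ak}$. The eigenvector equation reads
$$\sum_{|l|\le h}\hat s(a-l)=ms_0\rho_0\qquad(|a|\le h).$$
If $\rho_0=0$, the sum of the integer coefficients on the left is divisible by $m$. Thus $m$ divides $n\sum_ks_k$. This is impossible, because $\sum_ks_k$ is odd and smaller than $m$ in modulus.

Comparing $a=0$ with $a=1$ gives $\hat s(h+1)=\hat s(-h)$. The two sides have the same coefficient sum, so their coefficients agree. Thus $s$ is invariant under the dilation of $\mathbb Z_m$ with center $i$ and ratio $-(h+1)/h\ne1$. If $\rho_j$ is also constant, then $s$ is invariant under the same dilation about $j$, and hence under a nonzero translation. Then $s$ is constant, a contradiction.

### C. Proof of Lemma 2

Let $S_k$ be the event that $p^t$ equals one fixed solution for all $t\ge k$. Write $\mathbb P_z$ for the law of the iteration started at $z$. Call $z$ *good* if there are $k$ and $c>0$ such that $\mathbb P_{z'}(S_k)\ge c$ for all $z'$ in a neighborhood of $z$.

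*Step 1: every point is good.* The set $\Omega$ of points that are not good is closed. We show that a point $z$ with no admissible pattern relative to $\Omega$ is good. Then $\Omega$ is either empty or a trap.

The pattern of any point near $z$ is compatible with $z$. If $p$ is compatible with $z$ and $T_{p,1}z\ne z$, then $T_{p,\beta}z$ is good for some $\beta\in[0,B]$, and this $\beta$ is in the support of the step law. By continuity, there are a ball $N$ about $z$ and constants $k,c$ such that $\mathbb P_{z'}(S_k)\ge c$ for all $z'\in N$ whose pattern is of this kind.

The only other possible pattern is $y=Pz$, when this is a solution. Let $z'$ have pattern $y$, and put
$$z(\lambda)=y+Qz'+\lambda(Pz'-y).$$
If $z'$ is close enough to $z$, then $z(\lambda)\in N$ for $|\lambda|\le B^2$. Up to and including the first change of pattern, the iterates from $z'$ are $z(\lambda_t)$, where $\lambda_t=\prod_{s<t}(1-\beta_s)$. The set $J=\{\lambda:P_{\mathcal M}(z(\lambda))=y\}$ is an interval.

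- If $[-2,2]\subset J$, the maximal inequality for the supermartingale $\lambda_t^2$ gives $\mathbb P_{z'}(S_0)\ge3/4$.
- Otherwise, consider the event $\beta_0,\beta_1\in[3,B]$, on which $\lambda_1\le-2$ and $\lambda_2\ge4$. On this event, one of the first two steps reaches a point of $N$ whose pattern is not $y$. Hence $\mathbb P_{z'}(S_{k+2})\ge c\,\mathbb P(3\le\beta_0\le B)^2>0$.

So $z$ is good. By compactness, every compact set $K$ has constants $k\ge1$ and $c>0$ such that
$$\mathbb P_z(S_k)\ge c\qquad(z\in K). \tag{3}$$

*Step 2: a drift inequality.* A superscript $+$ denotes the next iterate. By (2), there are constants $\rho<1$, $C$ and $H$ such that
$$\mathbb E\|u^+\|^2\le\rho\|u\|^2+C,\qquad \|v^+-v\|\le H.$$
Choose $\theta>0$ with $\mathrm e^{\theta H}(3+\rho)/4<1$. For a large constant $M$, let
$$W(z)=\mathrm e^{\theta\|v\|}\left(M^2+\|u\|^2\right).$$
If $\|u\|\ge M$, then $\mathbb EW(z^+)\le\mathrm e^{\theta H}\frac{3+\rho}{4}W(z)$.

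If $\|u\|<M$, then
$$\langle v,Qp\rangle=\langle z,p\rangle-\langle u,p\rangle\ge b_{\min}\|v\|-M\|b\|.$$
When $\|v\|$ is large enough, this gives $\|v^+\|\le\|v\|-\beta b_{\min}/2$. With $a=\mathbb E\,\mathrm e^{-\theta\beta b_{\min}/2}<1$, we obtain
$$\frac{\mathbb EW(z^+)}{W(z)}\le\frac{aM^2+\|u\|^2+C}{M^2+\|u\|^2}\le\frac{3+a}{4}$$
for large $M$.

The remaining points form a bounded set. Hence $\mathbb EW(z^+)\le\eta W(z)+C'$ everywhere, for some $\eta<1$ and $C'>0$. Iterating, with $C_1=C'/(1-\eta)$,
$$\mathbb E_zW(z^t)\le\eta W(z)+C_1\qquad(t\ge1). \tag{4}$$

*Step 3: convergence.* By (4) and Fatou's lemma, the orbit almost surely has a bounded subsequence. Let $S=\bigcup_kS_k$. By Lévy's zero-one law, $\mathbb P_{z^t}(S)\to\mathbf 1_S$ almost surely. Then (3) forces $\mathbb P(S)=1$.

Once the pattern has settled at $y$, the vector $v^t$ is constant and $u^t-y$ is multiplied by $1-\beta_t$ at each step. The products of these factors have exponentially decaying second moments, so they decay exponentially almost surely. The limit lies between $z^t$ and $z^{t+1}$ whenever $t$ is large and $\beta_t\ge1$. It therefore has pattern $y$ and is a fixed point.

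*Step 4: the tail.* Apply (3) to $K=\{W\le2C_1/(1-\eta)\}$, and put $\Phi=1+\varepsilon W$ with $\varepsilon=c/(2C_1)$. By (4),
$$\mathbb E_z\left[\Phi(z^k)\mathbf 1_{\tau>k}\right]\le
\begin{cases}1-c/2+\varepsilon\eta W(z),&z\in K,\\[2pt] 1+\varepsilon\frac{1+\eta}{2}W(z),&z\notin K.\end{cases}$$
Both bounds are at most $\eta'\Phi(z)$ for some $\eta'<1$. The Markov property gives $\mathbb P(\tau>jk)\le(\eta')^j\,\Phi(z^0)$.

### D. Proof of Lemma 3

Let $\Omega$ be a trap.

*Step 1: $\Omega$ contains a zero-free point.* Suppose first that a solution $y$ is admissible at some $z\in\Omega$. Then $z'=T_{y,1}z=y+Qz$ lies in $\Omega$. An admissible pattern $p$ at $z'$ differs from $y$, so by (F1) it is not a solution. Now
$$T_{p,\beta}z'=z'+\beta(p-y-2Qp).$$
The vector $p-y-2Qp$ is zero-free, because $|(Qp)_i|\notin\{0,b_i\}$. A small step therefore gives a zero-free point.

Suppose instead that no solution is admissible anywhere. Let $Z$ be a zero set of smallest size among the points of $\Omega$, and suppose that $i\in Z$. If $z\in\Omega$ has zero set $Z$ and admissible pattern $p$, then $T_{p,\beta}z$ also has zero set $Z$ for small $\beta$. Hence $(Pz)_i=(Pp-Qp)_i$, so $(Pz)_i$ takes only finitely many values on such points. But
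$$(PT_{p,\beta}z)_i=(Pz)_i+\beta(Qp)_i,$$
and $(Qp)_i\ne0$. This contradiction shows that $Z$ is empty.

*Step 2: an invariant affine space.* Consider affine subspaces $E$ whose direction space $E_0$ satisfies $PE_0\subset E_0$. Let $O$ be the set of zero-free points in the interior of $\Omega\cap E$ relative to $E$. By Step 1, $O$ is nonempty for some single point $E$. Choose $E$ of largest dimension with $O\ne\emptyset$. We establish three properties.

**(i)** *If $z\in O$ has pattern $p$, then $Pp-Pz\in E_0$ and $Qp\in E_0$.*

Let $E_1=E_0+\operatorname{span}\{Pp-Pz,\,Qp\}$, which is invariant under $P$. For $z'\in E$ near $z$ and small $\alpha,\beta>0$, the point
$$T_{p,\beta}T_{p,\alpha}z'=z'+(\alpha+\beta-\alpha\beta)(Pp-Pz')-(\alpha+\beta)Qp$$
is zero-free and lies in $\Omega\cap(z+E_1)$. At $z'=z$ and $\alpha\ne\beta$, the differential of this map in $(z',\alpha,\beta)$ is onto $E_1$. Its image thus has interior in $z+E_1$, and maximality gives $E_1=E_0$.

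Consequently, for $\beta\in[0,B]\setminus\{1\}$, the map $T_{p,\beta}$ is an affine bijection of $E$. The point $T_{p,\beta}z$ lies in the relative interior of $\Omega\cap E$, and it lies in $O$ if it is zero-free.

**(ii)** *Some point of $O$ has a pattern $p^\circ$ that is not a solution.*

Suppose that the pattern of $z\in O$ is a solution $y$. The point $T_{y,1}z=y+Qz\in\Omega$ is not in the open orthant of $y$, since it would then have no admissible pattern. For $\beta$ slightly above $1$, the point $T_{y,\beta}z$ is therefore zero-free and outside that orthant. By (F1), its pattern is not a solution.

Put $w^\circ=Qp^\circ$. This vector is zero-free and belongs to $E_0$.

**(iii)** *Let $F=\{i:e_i\in E_0\}$. If a step of size at most $B$ from a point of $O$ strictly reverses the sign of coordinate $i$, then $i\in F$.*

The segment traced by the step crosses the hyperplane $\Gamma=\{z\in E:z_i=0\}$ of $E$. Adding a small multiple of $w^\circ$ to the starting point translates the segment, so we may assume that the crossing does not occur at step size $1$. Thus $\Gamma$ meets the relative interior of $\Omega\cap E$.

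Let $I$ be the set of coordinates that vanish on all of $\Gamma$, and choose a point of $\Gamma$ in that interior whose zero set is exactly $I$. No coordinate vanishes on all of $E$. So on the two sides of $\Gamma$ there are nearby points of $O$ whose patterns $p',p''$ differ exactly on $I$. By (i), $p'-p''\in E_0$.

The restriction of $E_0$ to the coordinates in $I$ is one-dimensional, so it is spanned by $p'_I$. Hence $|w^\circ_j|/b_j$ is constant on $I$. Nondegeneracy gives $I=\{i\}$, and so $e_i\in E_0$.

*Step 3: almost every orbit with constant step $B$ escapes.* Put $\mu=1-B$, so that $|\mu|>\gamma$. In this step, null sets refer to Lebesgue measure on $E$. For almost every $z^0\in O$ the orbit stays in $O$, since the exceptional points lie in countably many preimages of hyperplanes under affine bijections. By (iii), only coordinates in $F$ change sign along such an orbit. By (2),
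$$d(z^0):=\lim_{t\to\infty}\mu^{-t}u^t=Pz^0+B\sum_{t\ge0}\mu^{-t-1}Pp^t. \tag{5}$$
Since $v^t=O(t)$, coordinate $i$ eventually alternates in sign whenever $d_i\ne0$.

We claim that $S=\{i\in F:d_i=0\}$ is empty for almost every $z^0$. Fix a nonempty candidate $S$. Outside $S$, each coordinate of $p^t$ is constant or eventually alternating. This leaves countably many possibilities for the sequence $(p^t_{S^c})_{t\ge0}$, and we fix one of them.

Let $U=\operatorname{span}\{Pe_i:i\in S\}\subset E_0$ and $r=\dim U=\operatorname{rank}A_S$. The map $u\mapsto u_S$ is injective on $U$. Let $z^0$ range over one translate of $U$ in $E$.

Given $p^0,\dots,p^{t-1}$, the vector $z^t$ is an affine function of $z^0$. The number of zero-free sign vectors taken by $|S|$ affine functions on $\mathbb R^r$ is at most
$$\sum_{j=0}^r\binom{|S|}{j}\le\min\left\{2^{|S|},\ (\mathrm e|S|/r)^r\right\}\le\gamma^r.$$
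So at most $\gamma^{rt}$ sequences $p^0,\dots,p^{t-1}$ occur. For each of them, (5) and the equation $d_S=0$ confine $z^0$ to a set of diameter $O(|\mu|^{-t})$. The total $r$-dimensional measure is $O((\gamma/|\mu|)^{rt})$, which tends to zero. Fubini's theorem proves the claim.

Almost every orbit therefore has an eventually periodic sequence of patterns. There are countably many such sequences, and for each of them $d(z^0)-Pz^0$ is a constant.

The set $F$ is nonempty. Otherwise, by (ii), some orbit would keep the pattern $p^\circ$ forever. For constants $\alpha_0,\alpha_1$ we would then have
$$\langle z^t,p^\circ\rangle=\alpha_0+\alpha_1\mu^t-Bt\|Qp^\circ\|^2,$$
which is negative for some $t$.

For $k\in F$, the vector $Pe_k\in E_0$ is zero-free by (F2). So every coordinate of $Pz^0$ is nonconstant on $E$, and $d(z^0)$ is zero-free almost everywhere. All coordinates then change sign, which means that $F=\{1,\dots,m\}$ and $E=\mathbb R^m$.

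It follows that, for almost every $z^0\in O$, the vector $d(z^0)$ avoids any given finite union of hyperplanes of $L$. Also $p^{t+1}=-p^t$ eventually, so $v^{2t}$ is eventually equal to a constant $v$. Thus $(v,d(z^0))$ is an escape pair.

*Step 4: a direction whose pattern is not a solution.* Take an orbit as in Step 3 for which the numbers $|d_j|/b_j$ are also distinct, as (F2) permits. If $P_{\mathcal M}(d)$ is not a solution, we are done.

Otherwise the late patterns alternate between two opposite solutions, and $v^t=v$ is constant. Let $i$ minimize $|d_i|/b_i$, and choose $y$ among the two solutions so that $v_iy_i\le0$. Put $K=\max_j|v_j|/b_j$, and describe a point $v+u$ by the ratios $x_j=u_j/y_j$. At a late iterate with pattern $y$, the ratio $x_i$ and all gaps $x_j-x_i$, $j\ne i$, are as large as we wish. From there we proceed as follows.

1. While $x_i>K+6$, take two steps of size $2$. Their patterns are $y$ and $-y$, and together they subtract $4$ from every $x_j$. We stop with $K+2<x_i\le K+6$.
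2. For a small $\varepsilon>0$, take a step of size $1+(1+\varepsilon)/(x_i-1)$. Now $x_i=-\varepsilon$, the other ratios are large and negative, and the pattern is $-y$.
3. Take a step of size $B$. Now $x_i=-B+(B-1)\varepsilon<-3$, and the other ratios are large and positive.

Each of these steps starts at a zero-free point and has size different from $1$. So the final point is interior to $\Omega$, and Step 3 applies to almost every point $z'$ near it.

Along the orbit of $z'$ with constant step $B$, the coordinates $j\ne i$ alternate from the start. The patterns are thus among $\pm y$ and $\pm p$, where $p=y-2y_ie_i$. Since $|(Pp)_i|=|1-2P_{ii}|\,b_i\le b_i$, equation (5) gives
$$|d_i(z')-(Pz')_i|\le\frac{B}{B-2}\,b_i<3b_i.$$
Hence $d(z')$ has pattern $p$, which is not a solution by (F2).

### E. Proof of Lemma 4

Suppose that $\Omega$ is a trap, and let $X$ be its set of escape pairs. Write $p_d=P_{\mathcal M}(d)$. The set $X$ is invariant under positive scaling of $d$. By a diagonal argument, it contains every limit of its elements whose second component is zero-free.

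*Step 1: moves at infinity.* If $(v,d)\in X$, then
$$(v+sQp_d,\ \pm d)\in X\quad\text{for all }s\in\mathbb R, \tag{6}$$
$$v+Pp_d+\lambda d\in\Omega\quad\text{for all }\lambda\in\mathbb R. \tag{7}$$

Indeed, the points $z^{(k)}$ of Definition 3 are eventually zero-free with pattern $p_d$. A step of size $\beta\in(1,B]$ from each of them gives $(v-\beta Qp_d,-d)\in X$. A second such step, of size $\beta'$, gives $(v+(\beta'-\beta)Qp_d,d)\in X$. Repeating these moves proves (6). For (7), start from the pair $(v+Qp_d,d)$, take steps of size $1-\lambda/R_k$, and let $k\to\infty$.

*Step 2: returning to infinity.* Call $(w,d)\in L^\perp\times L$ *regular* if $d$ and all the vectors $w+(-2)^td$, $t\ge0$, are zero-free. The entries of $w+(-2)^td$ then have modulus at least $c\,2^t$ for some $c>0$, and their signs eventually alternate. Hence
$$h(w,d)=3\sum_{t<T}QP_{\mathcal M}\left(w+(-2)^td\right)$$
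has the same value for all large even $T$. The regular pairs form an open set, on which $h$ is locally constant and odd.

Let $(w,d)$ be regular, and let $z_R\in\Omega$ satisfy $z_R/R\to w+d$ along a sequence $R\to\infty$. We claim that, for large $R$,
$$\left(Qz_R-h(w,d),\ d_R\right)\in X,\qquad\text{where }d_R\to d. \tag{8}$$

To see this, run RRR from $z_R$ with constant step $3$. By (2), the $t$-th iterate is $R(w+(-2)^td)+o(R)\,2^t$, uniformly in $t$. For large $R$ the orbit is therefore zero-free, stays in $\Omega$, and has the patterns that appear in $h$. Letting $t\to\infty$ through even values gives (8), with $d_R=Pz_R/R+O(1/R)$.

*Step 3: cells.* Remove from $L$ the hyperplanes
$$\{d:d_i=0\},\qquad \{d:d_i/(Qp)_i=d_j/(Qp)_j\},$$
where $i\ne j$ and $p$ ranges over the non-solutions. They are proper subspaces by (F2). We call the components of the remainder *cells*. The pattern $p_d$ is constant on each cell, and we call the cell *wrong* if this pattern is not a solution.

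Let $d$ lie in a wrong cell, and put $w=Qp_d$. The entries of $w+\lambda d$ vanish at $m$ distinct nonzero values of $\lambda$. On the complementary intervals, $w+\lambda d$ has patterns $\pi_0,\dots,\pi_m$, which depend only on the cell. One of them is $\pi_*=P_{\mathcal M}(w)$. Consecutive patterns differ in one coordinate, and each coordinate changes once. Hence the differences $\pi_k-\pi_*$ span $\mathbb R^m$.

*Step 4: $v$ can be moved freely.* We claim that if $(v,d)\in X$ and $d$ lies in a wrong cell, then $L^\perp\times\{d\}\subset X$.

Fix $k$, and choose $\lambda\ne0$ such that $w+\lambda d$ has pattern $\pi_k$ and $(w,\lambda d)$ is regular. Regularity excludes only countably many values of $\lambda$. By (6) and (7),
$$v+Pp_d+R(w+\lambda d)\in\Omega. \tag{9}$$
For large $R$ this point is zero-free with pattern $\pi_k$. A step of small size $s\ge0$ leads to a point $z_R$ with
$$Qz_R=v+Rw-sQ\pi_k,\qquad z_R/R\to w+(1-s)\lambda d.$$

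Apply (8). The pattern of $d_R$ is $\pm p_d$, so (6) allows us to remove the term $Rw$. Letting $R\to\infty$, rescaling, and changing sign by (6) if necessary, we obtain
$$\left(v-sQ\pi_k-h(w,\lambda d),\ d\right)\in X.$$
The same argument with $(-w,-\lambda)$ in place of $(w,\lambda)$ gives
$$\left(v+s'Q\pi_k+h(w,\lambda d),\ d\right)\in X$$
for all small $s'\ge0$.

Both moves apply to every $v$ with $(v,d)\in X$, and the allowed range of $s,s'$ does not depend on $v$. Composing them adds $(s'-s)Q\pi_k$ to $v$. The vectors $Q\pi_k$ span $L^\perp$, so the claim follows.

*Step 5: $d$ can be moved.* Let $\mathcal D\subset L$ be the closure of the set of directions that occur in $X$. By Step 4 and the closedness property of $X$,
$$L^\perp\times\{d\}\subset X\quad\text{for every }d\in\mathcal D\text{ in a wrong cell}. \tag{10}$$
For such a $d$, we claim that every zero-free vector
$$d'=d+sP(\pi_k-\pi_*),\qquad s\ne0,$$
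belongs to $\mathcal D$.

Start from the point (9) with $v=0$, and take a step of size $1-1/(sR\lambda)$. By (2), as $R\to\infty$, the new point has components
$$u=P\pi_k+d/s+o(1)=P\pi_*+d'/s+o(1),\qquad v=Rw+O(1).$$
Choose $\varepsilon>0$ so that $w+\alpha d'/s$ is zero-free for all $|\alpha|\le\varepsilon$ and $(w,\varepsilon d'/s)$ is regular. Set $R=4^j/\varepsilon$, and take $2j$ steps of size $3$. By induction, for large $j$ the pattern remains $\pi_*$, and the $t$-th of these iterates is
$$R\left(w+(-2)^t4^{-j}\varepsilon d'/s+o(1)\right),$$
uniformly for $t\le2j$. The last iterate $z_R$ satisfies $z_R/R\to w+\varepsilon d'/s$. Now (8) and (6) give $d'\in\mathcal D$.

*Step 6: reaching a solution.* Let $\mathcal C$ be a wrong cell that meets $\mathcal D$. One exists by Lemma 3. The directions $P(\pi_k-\pi_*)$ span $L$ and are the same throughout $\mathcal C$. By Step 5, $\mathcal D\cap\mathcal C$ is open in $\mathcal C$. It is also closed in $\mathcal C$, so $\mathcal C\subset\mathcal D$. Each facet of $\mathcal C$ is transversal to one of these directions, so every cell that shares a facet with $\mathcal C$ also meets $\mathcal D$.

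Any two cells are joined by a chain of cells sharing facets, and some cell is not wrong. We therefore find a wrong cell $\mathcal C\subset\mathcal D$ that shares a facet with a cell whose pattern is a solution $y$. Let $d^0$ be a relative interior point of this facet. Since no two rows are parallel, $d^0$ has exactly one zero entry, say the $i$-th, and the pattern of $\mathcal C$ is $p=y-2y_ie_i$.

Apply (10) and (7) with $v=0$, and let $d\in\mathcal C$ tend to $d^0$. This gives
$$Pp+\lambda d^0\in\Omega\qquad\text{for all }\lambda\in\mathbb R.$$
By nondegeneracy, $(Pp)_i=p_i-(Qp)_i\ne0$. Choose $\lambda$ of large modulus with the sign of $(Pp)_i\,y_i$. Then $Pp+\lambda d^0$ is a zero-free point of $L$ with pattern $y$ or $-y$. A step of size $1$ shows that $y$ or $-y$ lies in $\Omega$. Neither point has an admissible pattern, so $\Omega$ is not a trap.

### F. Proof of Theorem 2

Let $p$ minimize $\|Pp\|$ over $\mathcal M$. Comparing $p$ with $p-2p_ie_i$ gives $p_i(Pp)_i\le P_{ii}b_i^2$ for every $i$. In particular, $p$ is not a solution. Put
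$$z=\frac\beta2Qp-\frac{\beta}{2-\beta}Pp=\frac\beta2\left(p-\frac{4-\beta}{2-\beta}Pp\right).$$
The assumption on $P_{ii}$ gives $p_iz_i>0$ for all $i$. By (2), $T_{p,\beta}z=-z$ and $T_{-p,\beta}(-z)=z$.

If $\|\xi\|<\min_i|z_i|$, induction shows that the orbit of $z+\xi$ is
$$z^t=(-1)^tz+Q\xi+(1-\beta)^tP\xi,$$
with patterns $(-1)^tp$. It converges to the two-cycle $\{Q\xi+z,\ Q\xi-z\}$.

### G. Proof of Theorem 3

*Step 1: properties of the random instance.* By scaling, assume that $\|x^*\|=1$. Then $y=Ax^*$ is a standard Gaussian vector, and given $y$, the line $L^\perp$ is uniformly distributed in $y^\perp$. Almost surely, therefore, $\pm y$ are the only solutions. With probability tending to one, $p^0=z^0$ differs from each of them in more than $m/3$ coordinates. It thus suffices to bound the number of signs that change.

We may write $L^\perp=\mathbb Rq$, where $\|q\|^2=m$ and $q$ is a positive multiple of the projection onto $y^\perp$ of an independent standard Gaussian vector $g$. Then $\|q-g\|^2/m\to0$ in probability. So the empirical law of $(b_i,|q_i|)$ converges, together with its second moments, to that of two independent half-normal variables.

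Below we use only that $p^t$ is compatible with $z^t$. We may therefore change the signs of rows and assume that $q_i>0$. For fixed $x>0$, integration in polar coordinates gives the following limits in probability, where the sums run over $\{i:b_i\le xq_i\}$:
$$\frac1m\sum1\to\frac2\pi\arctan x,\qquad
\frac1m\sum q_i^2\to\frac4\pi\int_0^{\arctan x}\!\cos^2\phi\,d\phi,\qquad
\frac1m\sum b_iq_i\to\frac{2x^2}{\pi(1+x^2)}.$$

Let $I=\{i:b_i\le\Lambda q_i\}$ and $J=\{i:b_i\le0.8\Lambda q_i\}$. The third limit at $x=0.8\Lambda$ is more than half of its value at $x=\Lambda$. Also $\frac1m\sum_{i\notin I}q_ip_i^0\to0$, because the initial signs are independent and uniform. Hence, with probability tending to one,
$$|I|\le\Lambda m,\qquad \sum_{I}q_i^2\le2\Lambda m,\qquad
\Big|\sum_{i\notin I}q_ip_i^0\Big|\le\sum_Jb_iq_i-\sum_{I\setminus J}b_iq_i\le2\Lambda^2m. \tag{11}$$
The rest of the proof is deterministic.

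*Step 2: a scalar description.* Define $a^0=p^0$ and $a^{t+1}=(1-\beta_t)a^t+\beta_tp^t$. By (2), $Pa^t=u^t$, so
$$z^t=a^t+\lambda_tq,\qquad \lambda_0=0.$$
Put $\ell(z)=\langle q,z\rangle/m$ and $\nu_t=\ell(z^t)$. Then
$$\lambda_t=\nu_t-\ell(a^t),\qquad \nu_{t+1}=\nu_t-\beta_t\,\ell(p^t).$$

We show by induction that $|\lambda_t|\le\Lambda$ for all $t$. As long as this holds, every $i\notin I$ has $|\lambda_tq_i|<b_i$, and so $a_i^{t+1}=p_i^t=p_i^0$. The theorem then follows from $|I|\le\Lambda m$.

Assume the bound up to time $t$. We first check that $|a_i^s|\le3\Lambda q_i$ for $i\in I$ and $s\le t+1$. Since $\beta_s\in[0,2]$, the value $a_i^{s+1}$ lies between $a_i^s$ and $2p_i^s-a_i^s$.

- If $a_i^sp_i^s\ge0$, then $|a_i^{s+1}|\le\max\{|a_i^s|,2b_i\}$.
- Otherwise, compatibility gives $|a_i^s|\le\Lambda q_i$, and so $|a_i^{s+1}|\le\Lambda q_i+2b_i$.

Since $b_i\le\Lambda q_i$, the bound persists in both cases. By (11), we get $|\ell(a^s)|\le8\Lambda^2$ for $s\le t+1$ and $|\ell(p^s)|\le4\Lambda^2$ for $s\le t$. In the same ranges,
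$$|\lambda_s-\nu_s|\le8\Lambda^2,\qquad |\nu_{s+1}-\nu_s|\le8\Lambda^2. \tag{12}$$

*Step 3: the induction step.* Suppose that $\lambda_{t+1}>0.9\Lambda$, and let $r\le t$ be the last time with $\lambda_r\le0.9\Lambda$. Fix $i\in J$ and $r<s\le t$.

If $p_i^s=b_i$, step $s$ does not increase $(a_i-b_i)^2$. If $p_i^s=-b_i$, then $a_i^s\le-0.9\Lambda q_i$, so $x=-(a_i^s+b_i)\ge0.1\Lambda q_i$. In that case
$$(a_i^s-b_i)^2-(a_i^{s+1}-b_i)^2=\beta_s(2-\beta_s)x^2+4\beta_sb_ix\ge0.4\,\beta_sb_i\Lambda q_i.$$
Since $(a_i^{r+1}-b_i)^2\le16\Lambda^2q_i^2$, summing over $s$ gives
$$b_i\sum_{r<s\le t,\ p_i^s<0}\beta_s\le40\Lambda q_i.$$

By the last part of (11), $\ell(p^s)\ge-\frac2m\sum_{i\in J,\ p_i^s<0}b_iq_i$. Therefore
$$\nu_{t+1}-\nu_{r+1}\le\frac{80\Lambda}{m}\sum_Jq_i^2\le160\Lambda^2.$$
Together with (12), this yields $\lambda_{t+1}\le0.9\Lambda+184\Lambda^2\le\Lambda$. The bound $\lambda_{t+1}\ge-\Lambda$ follows by symmetry, which completes the induction.

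## References

[1] F. J. Aragón Artacho, J. M. Borwein, and M. K. Tam. Global behavior of the Douglas–Rachford method for a nonconvex feasibility problem. *Journal of Global Optimization*, 65, 2016.

[2] H. H. Bauschke, M. N. Dao, and S. B. Lindstrom. The Douglas–Rachford algorithm for a hyperplane and a doubleton. *Journal of Global Optimization*, 74, 2019.

[3] J. Benoist. The Douglas–Rachford algorithm for the case of the sphere and the line. *Journal of Global Optimization*, 63, 2015.

[4] P. Chen and A. Fannjiang. Fourier phase retrieval with a single mask by Douglas–Rachford algorithms. *Applied and Computational Harmonic Analysis*, 44, 2018.

[5] P. L. Combettes and J. I. Madariaga. A geometric framework for stochastic iterations. *arXiv preprint arXiv:2504.02761*, 2025.

[6] V. Elser. The complexity of bit retrieval. *IEEE Transactions on Information Theory*, 64, 2018.

[7] V. Elser, T.-Y. Lan, and T. Bendory. Benchmark problems for phase retrieval. *SIAM Journal on Imaging Sciences*, 11, 2018.

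[8] R. Hesse, D. R. Luke, and P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. *IEEE Transactions on Signal Processing*, 62, 2014.

[9] M. Köhl, A. A. Minkevich, and T. Baumbach. Improved success rate and stability for phase retrieval by including randomized overrelaxation in the hybrid input output algorithm. *Optics Express*, 20, 2012.

[10] M. Krishan Lal. The flow-limit of Reflect-Reflect-Relax: Existence, stability, and discrete-time behavior. *arXiv preprint arXiv:2512.23843*, 2025.

[11] E. Levin and T. Bendory. A note on Douglas-Rachford, gradients, and phase retrieval. *arXiv preprint arXiv:1911.13179*, version of June 2020.

[12] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

[13] D. Noll. Alternating projections with applications to Gerchberg–Saxton error reduction. *arXiv preprint arXiv:2104.02161*, 2021.

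[14] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49, 2004.
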